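\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{An elementary proof of the numerical stability of Shannon and generalized entropies under $L^p$ bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measured probability density is known only up to an error, and its entropy should be insensitive to that error. Steinbrecher and Sonnino proved that the Shannon entropy is continuous under $L^1$ convergence of densities for which $\int\rho^p$ and $\int\rho^q$ are uniformly bounded, where $0<p<1<q$. Their proof uses analytic continuation and harmonic measure. We obtain the theorem, on an arbitrary measure space, by applying $\log x\le x-1$ twice and integrating. Under the same hypotheses, the argument shows that an $L^1$ error $\varepsilon\to0$ changes the entropy by $O(\varepsilon\log(1/\varepsilon))$. On the real line this order cannot be improved. We also give short proofs of their stability results for the R\'enyi, Tsallis and generalized R\'enyi entropies, under their stabilizing conditions.
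\end{abstract}

\section{Introduction}

The Boltzmann--Shannon entropy (BSE), the R\'enyi and Tsallis entropies (RTE) and the generalized R\'enyi entropies (GRE) of \cite{GRE,SS} are functionals of a probability density function (PDF). On a general measure space they need not be continuous in the $L^1$ distance. Steinbrecher and Sonnino \cite{SS} showed that continuity is restored by \textit{stabilizing conditions}, that is, by uniform bounds on integrals of powers of the PDF. One such bound is enough for the RTE in a corresponding range of orders. The BSE needs two, and it is the subject of their main theorem \cite[Theorem 12]{SS}: if $0<p<1<q$, if the integrals of $\rho_n^p,\rho_n^q,\rho^p,\rho^q$ are at most $A$, and if $\rho_n\to\rho$ in $L^1$, then the BSE of $\rho_n$ tends to that of $\rho$. Their proof interpolates between $L^r$ spaces, continues $r\mapsto\int\rho^r$ to a complex strip, carries the convergence off the real axis by harmonic measure, and recovers the entropy from Cauchy's formula.

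Real-variable routes are also available. Ot\'ahal \cite{Otahal}, as reported in \cite{GGA}, obtained convergence of the entropy on the line from convergence in both $L^{1-\delta}$ and $L^{1+\delta}$, and interpolation reduces the problem to this situation. On any measure space one can interpolate, extract subsequences that converge almost everywhere and have an integrable majorant, and use dominated convergence. Godavarti and Hero \cite{GH} and Godavarti \cite{God} proved convergence on $\mathbb{R}^d$ under weaker conditions, on moments of $|\log\rho_n|$. The proof in \cite{God} checks uniform integrability and tightness of $\rho_n\log\rho_n$ and then applies Vitali's theorem.

Error bounds of order $\varepsilon\log(1/\varepsilon)$ go back to Fannes \cite{Fannes} in finite dimension. On $\mathbb{R}^d$, with a bound on a spatial moment, they were obtained by Carlen and Figalli \cite[Section 3.4]{CF} for densities bounded in $L^q$, by truncation in position and in height, and by Ghourchian, Gohari and Amini \cite{GGA} for uniformly bounded densities. For discrete distributions and density matrices, term-by-term estimates give bounds that do not depend on the dimension \cite{Naudts,CKKW,BM}.

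Our proof consists of a single inequality between numbers. With $\theta=\min(1-p,q-1)$, for all $a,b\ge0$ and $\lambda>0$,
\[
\theta\,|a\log a-b\log b|\le|a-b|\log\frac1\lambda+\lambda\,(a^p+a^q+b^p+b^q).
\]
When $a$ and $b$ are the values of two PDFs, the first term on the right integrates to a multiple of the $L^1$ error, and the second to at most $4A\lambda$. The theorem follows on taking $\lambda$ proportional to the error. No interpolation, truncation, subsequence or convergence theorem is needed, and only the linearity and monotonicity of the integral are used. The same inequality gives the finiteness of the entropy and the rate of convergence.

The two steps that produce the inequality are known separately. The first, Eq.~(\ref{chord}) below, is used for the logarithmic Schr\"odinger equation; see Wang, Yan and Zhang \cite[Lemma 2.1]{WYZ}, and Hayashi and Ozawa \cite{HO} for related estimates. The second is the tangent-line bound for the logarithm, familiar from the proof of Gibbs' inequality. Our contribution is to combine them so that the stabilizing conditions apply directly.

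Section~\ref{sec:classical} treats the RTE and the BSE. The whole proof of the main theorem is in Subsection~\ref{sec:BSE}, which depends only on the definitions. Section~\ref{sec:GRE} recalls the GRE. In Section~\ref{sec:GREstab} their stability, under bounds at the vertices of a box of exponents, is deduced from that of the RTE by integrating out one variable at a time. The Appendix contains the computations for the examples.

\section{Finiteness and stability of the R\'enyi, Tsallis and Shannon entropies}\label{sec:classical}

\subsection{Definitions}

Let $(\Omega,\mathcal{A},m)$ be a measure space. All functions are assumed measurable. For $f\ge0$ and $r>0$ put
\[
Z_r[f]=\int_\Omega f^r\,dm,
\]
and write $\|\cdot\|_1$ for the norm of $L^1(m)$. A PDF is a function $\rho\ge0$ with $Z_1[\rho]=1$. Its Shannon entropy, and its R\'enyi and Tsallis entropies of order $r\ne1$, are
\[
S_{cl}[\rho]=-\int_\Omega\rho\log\rho\,dm,\qquad
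S_{R,r}[\rho]=\frac{\log Z_r[\rho]}{1-r},\qquad
S_{T,r}[\rho]=\frac{Z_r[\rho]-1}{1-r}.
\]
Logarithms are natural and $0\log0=0$.

\subsection{The generic case: stability of the RTE}

In this subsection we use H\"older's inequality \cite{Folland} in the form
\[
\int F^{1-\alpha}G^\alpha\,dm\le\Big(\int F\,dm\Big)^{1-\alpha}\Big(\int G\,dm\Big)^{\alpha}\qquad(F,G\ge0,\ 0<\alpha<1),
\]
and the following consequence of $x+y\le2\max(x,y)$:
\begin{equation}\label{sum}
(x+y)^r\le2^r(x^r+y^r)\qquad(x,y\ge0,\ r>0).
\end{equation}

\begin{proposition}\label{prop:RTE}
Let $s>0$, $0\le\alpha<1$ and $r=1+\alpha(s-1)$. If $f,g\ge0$ are integrable and $Z_s[f],Z_s[g]\le A$, then $Z_r[f]\le A^\alpha\|f\|_1^{1-\alpha}$ and
\begin{equation}\label{power}
\int_\Omega|f^r-g^r|\,dm\le\max(1,r)\,(2A)^\alpha\,\|f-g\|_1^{1-\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
The case $\alpha=0$ is trivial, so let $\alpha>0$. The first bound is H\"older's inequality for $f^r=f^{1-\alpha}(f^s)^\alpha$. Put $c=\max(1,r)$. For $0\le t\le1$,
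\[
1-t^r\le c(1-t)\le c(1-t)^{1-\alpha},
\]
by $t^r\ge t$ if $r\le1$ and by Bernoulli's inequality if $r\ge1$. For $0\le b\le a$ with $a>0$, take $t=b/a$ and multiply by $a^r=a^{1-\alpha}(a^s)^\alpha$. This gives
\[
|a^r-b^r|\le c\,|a-b|^{1-\alpha}(a^s+b^s)^\alpha,
\]
which by symmetry holds for all $a,b\ge0$. H\"older's inequality now gives Eq.~(\ref{power}).
\end{proof}

The first bound contains \cite[Proposition 6]{SS}. The next statement contains \cite[Propositions 8 and 10]{SS}.

\begin{corollary}
Let $s>0$, $s\ne1$, and let $\rho,\rho_n$ be PDFs with $Z_s[\rho]<\infty$ and $\sup_n\int|\rho_n-\rho|^s\,dm<\infty$. Suppose that $\|\rho_n-\rho\|_1\to0$ or that $\int|\rho_n-\rho|^s\,dm\to0$. Then, for every $r$ strictly between $1$ and $s$, the RTE of order $r$ are finite and
\[
S_{R,r}[\rho_n]\to S_{R,r}[\rho],\qquad S_{T,r}[\rho_n]\to S_{T,r}[\rho].
\]
\end{corollary}

\begin{proof}
The second alternative implies the first, by Scheff\'e's classical argument. Indeed, $(\rho-\rho_n)_+$ then tends to $0$ in measure and is at most $\rho$, so $\|\rho_n-\rho\|_1=2\int(\rho-\rho_n)_+\,dm\to0$ by dominated convergence. By Eq.~(\ref{sum}) the numbers $Z_s[\rho_n]$ are bounded. Proposition~\ref{prop:RTE} therefore shows that $Z_r[\rho_n]$ and $Z_r[\rho]$ are finite and that $Z_r[\rho_n]\to Z_r[\rho]$. They are positive because a PDF does not vanish almost everywhere.
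\end{proof}

\subsection{Examples for the BSE}

Fix $0<p<1<q$, and let $m$ be Lebesgue measure on $\mathbb{R}$. The following examples show what can be expected for the BSE. They are verified in the Appendix and are not used in the proof of the main theorem. The fact recorded in the first was shown in \cite{SS} with other densities.

\begin{example}\label{ex:two}
There are PDFs that converge in $L^1$ to the uniform density on $[0,1]$, whose entropy is $0$, and that all have $Z_p\le1$ and $S_{cl}=-1$. There are others with the same limit that all have $Z_q\le1$ and $S_{cl}=1$. Thus neither bound suffices alone.
\end{example}

\begin{example}\label{ex:rate}
For each $\varepsilon\in(0,2)$ there are PDFs $\rho,\sigma$, both with $Z_p\le2$ and $Z_q\le2$, such that $\|\sigma-\rho\|_1=\varepsilon$ and
\begin{equation}\label{lower}
S_{cl}[\sigma]-S_{cl}[\rho]=\Big(\frac1{1-p}+\frac1{q-1}\Big)\frac\varepsilon2\log\frac2\varepsilon .
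\end{equation}
\end{example}

\subsection{The limit case: boundedness and stability of the BSE}\label{sec:BSE}

Let $(\Omega,\mathcal{A},m)$ again be arbitrary. Fix $0<p<1<q$ and put $\theta=\min(1-p,q-1)$, so that $0<\theta<1$.

\begin{lemma}\label{lem:main}
For all $a,b\ge0$ and $\lambda>0$,
\begin{equation}\label{key}
\theta\,|a\log a-b\log b|\le|a-b|\log\frac1\lambda+\lambda\,(a^p+a^q+b^p+b^q).
\end{equation}
\end{lemma}

\begin{proof}
The case $a=b=0$ is trivial, so by symmetry let $b\le a$ and $a>0$. In the identity $a\log a-b\log b=(a-b)\log a+b\log(a/b)$, the last term (read as $0$ if $b=0$) lies between $0$ and $a-b$, because $\log x\le x-1$. Hence
\begin{equation}\label{chord}
|a\log a-b\log b|\le(a-b)(1+|\log a|).
\end{equation}
Put $y=\max(a^{p-1},a^{q-1})$, so that $\theta|\log a|\le\log y$. Since $\log(\lambda y)\le\lambda y-1$,
\begin{equation}\label{tangent}
\theta(1+|\log a|)\le1+\log y\le\log\frac1\lambda+\lambda y.
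\end{equation}
Multiply Eq.~(\ref{tangent}) by $a-b$, and use Eq.~(\ref{chord}) on the left and $(a-b)y\le ay\le a^p+a^q$ on the right.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<A<\infty$, and let $\mathcal{K}$ be the set of PDFs $\rho$ with $Z_p[\rho]\le A$ and $Z_q[\rho]\le A$. For $\rho\in\mathcal{K}$, the function $\rho\log\rho$ is integrable and $|S_{cl}[\rho]|\le2A/\theta$. For $\rho,\sigma\in\mathcal{K}$ with $\varepsilon=\|\sigma-\rho\|_1$,
\begin{equation}\label{main}
|S_{cl}[\sigma]-S_{cl}[\rho]|\le\frac\varepsilon\theta\Big(1+\log\frac{4A}\varepsilon\Big),
\end{equation}
where the right side is $0$ if $\varepsilon=0$. In particular, if $\rho_n,\rho\in\mathcal{K}$ and $\|\rho_n-\rho\|_1\to0$, then $S_{cl}[\rho_n]\to S_{cl}[\rho]$.
\end{theorem}

\begin{proof}
With $b=0$ and $\lambda=1$, Eq.~(\ref{key}) gives $\theta|\rho\log\rho|\le\rho^p+\rho^q$, which proves the first assertion. With $a=\sigma(x)$ and $b=\rho(x)$, it integrates to
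\[
\theta\,|S_{cl}[\sigma]-S_{cl}[\rho]|\le\varepsilon\log\frac1\lambda+4A\lambda .
\]
If $\varepsilon>0$, take $\lambda=\varepsilon/(4A)$. If $\varepsilon=0$, the two PDFs agree almost everywhere.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem 12]{SS}, under the same hypotheses. It also contains the entropy bound of \cite[Proposition 11]{SS}, with the same constant.

\begin{remark}
For the pairs of Example~\ref{ex:rate}, with $A=2$, the ratio of the left side of Eq.~(\ref{main}) to the right side tends, as $\varepsilon\to0$, to
\[
\frac\theta2\Big(\frac1{1-p}+\frac1{q-1}\Big)>\frac12 .
\]
So the order $\varepsilon\log(1/\varepsilon)$ cannot be improved in general. When $p+q=2$ the limit is $1$, and the leading constant $1/\theta$ cannot be improved either.
\end{remark}

\section{The generalized R\'enyi entropies}\label{sec:GRE}

\subsection{Definitions}

Let $(\Omega,\mathcal{A},m)$ now be the product of $\sigma$-finite measure spaces $(\Omega_k,\mathcal{A}_k,m_k)$, $1\le k\le N$. For $r>0$ and a function $f$ of $x_1,\dots,x_k$ with values in $[0,\infty]$, let $T_r$ integrate the $r$-th power over the last variable:
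\[
(T_rf)(x_1,\dots,x_{k-1})=\int_{\Omega_k}f(x_1,\dots,x_k)^r\,dm_k(x_k).
\]
For $\mathbf{w}\in(0,\infty)^N$, the nested integral and the GRE of \cite{SS} are
\[
N_{\mathbf{w}}[f]=T_{w_1}T_{w_2}\cdots T_{w_N}f,\qquad
S_{\mathbf{w}}[\rho]=\frac{\log N_{\mathbf{w}}[\rho]}{1-w_N}\quad(w_N\ne1).
\]
The entropy $S_{\mathbf{w}}$ is denoted there by $S^{(2)}_{\mathbf{w}}$. The family $S^{(1)}$ of \cite{SS} is obtained from it by a change of parameters. A prime will denote deletion of the last coordinate, so that $N_{\mathbf{w}}[f]=N_{\mathbf{w}'}[T_{w_N}f]$.

\subsection{Elementary properties}

By Tonelli's theorem \cite{Folland}, $N_{(1,\dots,1,r)}[f]=Z_r[f]$. For the same reason, $N_{\mathbf{w}}[f]$ is unchanged when $f$ is modified on a null set, and it vanishes only if $f=0$ almost everywhere.

If $H\le K(F+G)$, with non-negative functions and a constant $K$, then Eq.~(\ref{sum}) gives $T_rH\le(2K)^r(T_rF+T_rG)$. Applying this once for each variable, we obtain a finite constant $K_{\mathbf{v}}$, depending only on $\mathbf{v}$, such that
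\begin{equation}\label{quasi}
H\le F+G\quad\Longrightarrow\quad N_{\mathbf{v}}[H]\le K_{\mathbf{v}}\big(N_{\mathbf{v}}[F]+N_{\mathbf{v}}[G]\big).
\end{equation}

\section{Boundedness and stability of the GRE}\label{sec:GREstab}

The stabilizing conditions of \cite{SS} are imposed at the vertices of a box of exponents that has $(1,\dots,1)$ as one vertex. Accordingly, fix $s_k>0$ and $0\le\alpha_k<1$, and put
\[
V=\prod_{k=1}^N\{1,s_k\},\qquad w_k=1+\alpha_k(s_k-1),\qquad\gamma=\prod_{k=1}^N(1-\alpha_k)>0.
\]
Every interior point of the box with vertex set $V$ is such a $\mathbf{w}$, and it has $w_N\ne1$. The next result therefore contains \cite[Proposition 17]{SS}.

\begin{proposition}\label{prop:GRE}
For each $B>0$ there is a finite $C$, depending only on $B$ and the $s_k,\alpha_k$, with the following property. If $f,g\ge0$ satisfy $N_{\mathbf{v}}[f],N_{\mathbf{v}}[g]\le B$ for all $\mathbf{v}\in V$, then
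\begin{equation}\label{gre}
N_{\mathbf{w}}[f],\,N_{\mathbf{w}}[g]\le C,\qquad|N_{\mathbf{w}}[f]-N_{\mathbf{w}}[g]|\le C\,\|f-g\|_1^\gamma .
\end{equation}
In particular, if PDFs $\rho_n,\rho$ satisfy these vertex bounds and $\|\rho_n-\rho\|_1\to0$, then $N_{\mathbf{w}}[\rho_n]\to N_{\mathbf{w}}[\rho]$. If also $w_N\ne1$, then $S_{\mathbf{w}}[\rho_n]\to S_{\mathbf{w}}[\rho]$.
\end{proposition}

\begin{proof}
For $N=1$, Eq.~(\ref{gre}) follows from Proposition~\ref{prop:RTE}. Let $N>1$, assume the result for $N-1$ variables, and put $F=T_{w_N}f$ and $G=T_{w_N}g$.

The bounds at $(1,\dots,1)$ and $(1,\dots,1,s_N)$ say that $Z_1$ and $Z_{s_N}$ are at most $B$ for both $f$ and $g$. By Proposition~\ref{prop:RTE}, applied on $\Omega$, the functions $F,G$ are integrable and
\begin{equation}\label{step}
\|F-G\|_1\le\int_\Omega|f^{w_N}-g^{w_N}|\,dm\le\max(1,w_N)(2B)^{\alpha_N}\|f-g\|_1^{1-\alpha_N}.
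\end{equation}
Since $w_N$ lies between $1$ and $s_N$, we have $f^{w_N}\le f+f^{s_N}$, and so $F\le T_1f+T_{s_N}f$. By Eq.~(\ref{quasi}), for every $\mathbf{v}\in V$,
\[
N_{\mathbf{v}'}[F]\le K_{\mathbf{v}'}\big(N_{(\mathbf{v}',1)}[f]+N_{(\mathbf{v}',s_N)}[f]\big)\le2K_{\mathbf{v}'}B,
\]
and likewise for $G$. Thus the induction hypothesis applies to $F$ and $G$, with $2B\max_{\mathbf{v}\in V}K_{\mathbf{v}'}$ in place of $B$. As $N_{\mathbf{w}}[f]=N_{\mathbf{w}'}[F]$ and $N_{\mathbf{w}}[g]=N_{\mathbf{w}'}[G]$, its conclusion and Eq.~(\ref{step}) give Eq.~(\ref{gre}).

The entropies converge because $N_{\mathbf{w}}$ is positive on every PDF.
\end{proof}

\section{Conclusions}

Under uniform bounds on $Z_p$ and $Z_q$, with $0<p<1<q$, the finiteness and the $L^1$ stability of the BSE follow by integrating Eq.~(\ref{key}), and the resulting error bound has the best order possible in general. Under a bound on $Z_s$, a similar inequality and H\"older's inequality give the stability of the RTE of orders strictly between $1$ and $s$. Under the vertex bounds, the stability of the GRE follows by repeating that step once for each variable. The logarithmic convexity and the triangle inequalities that \cite{SS} establishes for nested integrals are not needed for this, and they are not reproved here.

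\section{Appendix: computations for the examples}

For $0<\delta<1$ and $h>0$, $h\ne1$, let $I$ be an interval of length $\delta/h$ disjoint from $[0,1]$. Place it to the right of $[0,1]$ if $h>1$ and to the left if $h<1$. Let $\rho_{\delta,h}$ equal $1$ on $[0,1-\delta]$, $h$ on $I$, and $0$ elsewhere. Step densities of this kind are standard; see for instance \cite{God}. Each $\rho_{\delta,h}$ is a PDF at $L^1$ distance $2\delta$ from the uniform density on $[0,1]$, and
\[
Z_r[\rho_{\delta,h}]=1-\delta+\delta h^{r-1},\qquad S_{cl}[\rho_{\delta,h}]=-\delta\log h.
\]
In particular, $Z_p\le1$ if $h>1$, and $Z_q\le1$ if $h<1$.

For Example~\ref{ex:two}, take $h=e^{1/\delta}$ or $h=e^{-1/\delta}$ and let $\delta\to0$.

For Example~\ref{ex:rate}, put $\delta=\varepsilon/2$. Let $\rho$ be the density with $h=\delta^{-1/(q-1)}>1$, and $\sigma$ the density with $h=\delta^{1/(1-p)}<1$. Then $Z_q[\rho]=Z_p[\sigma]=2-\delta$. The two intervals $I$ are disjoint, so $\|\sigma-\rho\|_1=2\delta=\varepsilon$. The formula for $S_{cl}$ gives Eq.~(\ref{lower}).

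\end{document}
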